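\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ul}{\underline}

\title{Does a Market with a Neutral and a Non-Neutral ISP Always Have an Equilibrium? The Case of Randomized Access Fees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lotfi, Sarkar, and Kesidis studied a sequential game among a neutral Internet Service Provider (ISP), a non-neutral ISP, a Content Provider (CP), and End-Users (EUs). They considered pure strategies and found that a Sub-game Perfect Nash Equilibrium (SPNE) can fail to exist. We keep their model and tie-breaking rules, and let each ISP draw her access fee from a distribution with bounded support. We prove that an SPNE then exists for all values of the parameters. We also strengthen their uniqueness theorem for high inertia. Their outcome is the only SPNE, pure or mixed, above an explicit linear threshold on the transport costs, and neither coefficient of the threshold can be lowered. Throughout their low-inertia range, we prove that the outcome is unique apart from the fee of an ISP with no subscribers. Finally, we prove that the neutral ISP earns less than in a neutral regime in every SPNE in which the side-payment is never negative. This condition cannot be dropped: we construct a mixed SPNE in which the non-neutral ISP sometimes pays the CP, and both ISPs earn more than under neutrality.
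\end{abstract}

\section{Introduction}

In a two-part paper \cite{I,II}, Lotfi, Sarkar, and Kesidis model a market in which a neutral ISP (ISP N) competes with a non-neutral one (ISP NoN). The latter sells a premium quality to a CP, who may withhold her content from ISP N. They list five candidate pure outcomes, (a) to (e). They show that (a) is the unique pure SPNE when the transport costs of EUs are small enough, and that (c) is the unique pure SPNE with premium quality when one of these costs is large enough. No value is given for ``large enough''. In between, they report a region with no SPNE, where their analysis makes no prediction.

In this paper, we study the same game with randomized access fees. The obstacle to a pure SPNE is that a small change in a fee can lead the CP to leave ISP N, which moves a positive mass of EUs at once. Randomization is a natural response to such jumps, but it raises three questions. Does an equilibrium exist, given that the payoffs are discontinuous? Do the uniqueness results survive when more strategies are allowed? Does the neutral ISP still always lose from non-neutrality?

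\subsection*{Analytical Results}
All results use the tie-breaking rules of \cite{I} and concern fee distributions with bounded support.

First, we prove that an SPNE exists for all parameters (Theorem~\ref{th:exist}).

Second, we determine the outcome of every SPNE, pure or mixed, at both ends of the range of transport costs. Theorem~\ref{th:low} covers the whole range considered in \cite{I}. Theorem~\ref{th:high} shows that (c) is the only SPNE whenever
\[
t_N+t_{NoN}\ge 9\kappa_u\tilde q_p+2\kappa_{ad}(\tilde q_p-\tilde q_f),
\]
in the notation of Section~\ref{sec:spne}, and that neither $9$ nor $2$ can be lowered.

Third, we compare with the benchmark in which both ISPs are neutral. ISP N can avoid a loss only if ISP NoN pays the CP with positive probability (Theorem~\ref{th:lose}). For some parameters this happens, and both ISPs gain (Theorem~\ref{th:gain}). Thus, the conclusion of \cite{II} that ISP N loses in every equilibrium does not extend to mixed equilibria.

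\subsection*{Related Works}
The model, the solution of its last three stages, the pure outcomes (a), (b), (c), and the benchmark are due to \cite{I,II}. We do not use their list of candidates in any proof. Ma and Misra \cite{MM} study competition between neutral and non-neutral ISPs in a different model.

In Hotelling's original model, jumps in demand destroy pure price equilibria \cite{AGT}, and Osborne and Pitchik \cite{OP} analyze the mixed ones. Examining the ends of the supports, and building distributions from indifference conditions, are standard tools of that literature. The existence theorem of Dasgupta and Maskin \cite{DM} assumes that the sum of the payoffs is upper semicontinuous, which can fail here. We start instead from the theorem of Simon and Zame \cite{SZ}, which gives an equilibrium for \emph{some} way of resolving ties. Passing from such an equilibrium to one for a prescribed rule is an approach used for auctions by Jackson and Swinkels \cite{JS}. The particular difficulty in our game is that an ISP can face two jumps that she would like to cross in opposite directions.

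\subsection*{Organization of the Paper}
Section~\ref{sec:spne} recalls the model and states the results on existence and uniqueness. Section~\ref{sec:bench} contains the comparison with the benchmark. We interpret the results in Section~\ref{sec:disc} and discuss their limits in Section~\ref{sec:gen}. The proofs are in the Appendices.

\section{The Sub-Game Perfect Nash Equilibrium}\label{sec:spne}

The game of \cite{I} has four stages.
\begin{enumerate}
\item The ISPs simultaneously choose access fees $p_N\ge c$ and $p_{NoN}\in\mathbb R$, where $c$ is the marginal cost.
\item Having seen both fees, ISP NoN sets a side-payment $\tilde p\in\mathbb R$ per unit of premium quality.
\item The CP chooses $q_N\in\{0,\tilde q_f\}$ and $q_{NoN}\in\{0,\tilde q_f,\tilde q_p\}$, where $0<\tilde q_f<\tilde q_p$. We write $z=1$ if $q_{NoN}=\tilde q_p$, and $z=0$ otherwise.
\item Each EU joins one ISP. The EUs are uniform on $[0,1]$, and the EU at $\xi$ compares $\kappa_uq_N-t_N\xi-p_N$ with $\kappa_uq_{NoN}-t_{NoN}(1-\xi)-p_{NoN}$.
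\end{enumerate}
Let $s$ be the share of EUs with ISP NoN. ISP N earns $(p_N-c)(1-s)$, ISP NoN earns $(p_{NoN}-c)s+z\tilde p\tilde q_p$, and the CP earns $\kappa_{ad}((1-s)q_N+sq_{NoN})-z\tilde p\tilde q_p$. The parameters $t_N,t_{NoN},\kappa_u,\kappa_{ad}$ are positive.

We measure money in units of $T=t_N+t_{NoN}$, and put
\[
\theta=\frac{t_N}{T},\quad u=\frac{\kappa_u\tilde q_p}{T},\quad d=\frac{\kappa_u\tilde q_f}{T},\quad a=\frac{\kappa_{ad}\tilde q_p}{T},\quad e=\frac{\kappa_{ad}\tilde q_f}{T},
\]
\[
\alpha=a-e,\qquad K=\theta+u+a,\qquad L=K-d-e,\qquad \mu=1-u+d.
\]
Note that $ad=eu$ and $\mu<1$. The margins of the ISPs are $x=(p_N-c)/T\ge0$ and $y=(p_{NoN}-c)/T$. We also describe the fee of ISP NoN by $v=y+\alpha$ or by $w=y+a$, and we set
\[
m=\theta+u+x-y=K+x-w,\qquad n=m-d=L+x-v.
\]
Finally, $t^+=\max\{t,0\}$ and $[t]=\min\{t^+,1\}$.

\subsection*{Stages 2 to 4: The side-payment, the qualities, and the choices of EUs}
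We adopt the solution of these stages in \cite[Theorems 1 and 2, Assumptions 1--6]{I}. In it, the CP offers no content on an ISP with no EUs. When indifferent, she prefers the premium quality, and then prefers to offer her content on both ISPs. There are three possible continuations:
\begin{center}
\begin{tabular}{lcccc}
Continuation & Qualities & $s$ & Side-payment & $\pi_{NoN}$\\ \hline
free & $z=0$ & $[m-u]$ & $0$ & $y[m-u]$\\
shared & $(\tilde q_f,\tilde q_p)$ & $n$ & $\alpha n$ & $vn$\\
exclusive & $(0,\tilde q_p)$ & $[m]$ & $a[m]-e$ & $w[m]-e$
\end{tabular}
\end{center}
In each of them $\pi_N=x(1-s)$, and the CP earns $e$. A premium continuation is available if and only if $m>0$. It is the shared one if $d<m\le\mu$, i.e. $0<n\le1-u$, and the exclusive one otherwise. ISP NoN selects it if and only if it pays her strictly more than the free one. The next lemma lists the consequences of this rule that we need.

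\begin{lemma}\label{lem:cont}
\begin{enumerate}
\item Always $[m-u]\le s\le[m]$ and $\pi_{NoN}\le vs$. The margin $y=\theta/2$ earns at least $\theta^2/4$.
\item If $u\ge1$ and $v>0$, then $\pi_{NoN}=(w[m]-e)^+$. Moreover, $s=[m]$ if $w[m]>e$, and $s=0$ otherwise.
\item Let $u<1$, $v>0$, and $m_0=(e-uy)/a$. Then $m_0<(e+u\alpha)/a<1$, and the continuation is
\begin{itemize}
\item free, with $s=0$, if $m\le\min\{d,e/w\}$;
\item exclusive, with a negative side-payment, if $e/w<m\le d$;
\item shared if $d<m\le\mu$;
\item free if $\mu<m\le m_0$, which requires $y<0$ and $u>1/2$;
\item exclusive, with a positive side-payment, if $m>\max\{\mu,m_0\}$.
\end{itemize}
\item If $u<1$ and $y\ge0$, then $\pi_{NoN}\ge v[n]$, and the side-payment is a non-decreasing function of $m$ on $m>d$.
\end{enumerate}
\end{lemma}

\subsection*{Stage 1: The distributions of the access fees}
By an \emph{SPNE} we mean a pair $(F,G)$ of probability distributions with bounded support, for the fees of ISP N and ISP NoN, that is a Nash equilibrium of Stage 1 under the continuation above. Deviations to arbitrarily high fees are allowed. Pure SPNEs are a special case.

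\begin{theorem}\label{th:exist}
For all $t_N,t_{NoN},\kappa_u,\kappa_{ad}>0$ and $0<\tilde q_f<\tilde q_p$, an SPNE exists.
\end{theorem}

Next, we show that randomization adds no outcome when the inertia of EUs is low or high.

\begin{theorem}\label{th:low}
Let $t_N+t_{NoN}\le\kappa_u\tilde q_p$.
\begin{enumerate}
\item If $t_N+2t_{NoN}\le(\kappa_u+\kappa_{ad})\tilde q_p$, then $p_N=c$ and $p_{NoN}=c+\kappa_u\tilde q_p-t_{NoN}$ form an SPNE. In every SPNE, ISP NoN charges this fee and serves all EUs with probability one.
\item Otherwise, the only SPNE, pure or mixed, is
\[
p_N=c+\frac{t_N+2t_{NoN}-(\kappa_u+\kappa_{ad})\tilde q_p}{3},\qquad
p_{NoN}=c+\frac{2t_N+t_{NoN}+(\kappa_u-2\kappa_{ad})\tilde q_p}{3}.
\]
\end{enumerate}
In both cases the continuation is exclusive.
\end{theorem}

\begin{theorem}\label{th:high}
Let $t_N+t_{NoN}\ge9\kappa_u\tilde q_p+2\kappa_{ad}(\tilde q_p-\tilde q_f)$. Then the only SPNE, pure or mixed, is
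\begin{equation}\label{eq:c}
\begin{aligned}
p_N&=c+\tfrac13\big(t_N+2t_{NoN}-(\kappa_u+\kappa_{ad})(\tilde q_p-\tilde q_f)\big),\\
p_{NoN}&=c+\tfrac13\big(2t_N+t_{NoN}+(\kappa_u-2\kappa_{ad})(\tilde q_p-\tilde q_f)\big),
\end{aligned}
\end{equation}
and the continuation is shared. If either $9$ or $2$ is replaced by a smaller number in the hypothesis, there are parameters that satisfy it for which \eqref{eq:c} is not an SPNE.
\end{theorem}

\begin{remark}
These are the outcomes (a), (b), and (c) of \cite{II}. Theorem~\ref{th:high} strengthens \cite[Theorem 2]{II}: the threshold is explicit, and uniqueness holds among all SPNEs rather than among the pure ones with $z=1$.
\end{remark}

\section{Benchmark Case: Comparison with a Neutral Regime}\label{sec:bench}

When both ISPs are neutral, the equilibrium margins are $x_B=(2-\theta)/3$ and $y_B=(1+\theta)/3$ \cite[Theorem 4]{II}. The payoffs of the ISPs are then $x_B^2$ and $y_B^2$.

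\begin{theorem}\label{th:lose}
Consider any parameters, and any SPNE in which the side-payment is non-negative with probability one. Then the expected payoff of ISP N is strictly lower than in the benchmark. If $t_N+t_{NoN}\le\kappa_u\tilde q_p$, this holds in every SPNE.
\end{theorem}

\begin{theorem}\label{th:gain}
There are parameters and a mixed SPNE in which each ISP charges more than her benchmark fee with probability one, and has a strictly higher expected payoff than in the benchmark.
\end{theorem}

\section{The Outcome of the Game and Discussions}\label{sec:disc}

\textbf{Existence:} Take $\tilde q_f=1$, $\tilde q_p=1.5$, $\kappa_u=1$, and $\kappa_{ad}=0.5$. It is reported in \cite{II} that no pure SPNE exists for $(t_N,t_{NoN})=(3,2)$. Theorem~\ref{th:exist} provides an SPNE there, and at every other pair of transport costs. Theorems~\ref{th:low} and \ref{th:high} identify the outcome when $T\le1.5$ and when $T\ge14$.

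\textbf{The threshold:} The deviation that determines the coefficients in Theorem~\ref{th:high} is a deep discount by ISP NoN, after which the CP leaves ISP N. The coefficients are needed in the limit in which ISP NoN has almost all the market power and the two qualities are close. In that limit, the withdrawal of the content shifts many more EUs than the premium quality does.

\textbf{Why the neutral ISP can gain:} In the SPNE of Theorem~\ref{th:gain}, ISP NoN usually charges a fee near the benchmark. With a small probability, she doubles her margin, approximately, and pays the CP for exclusive content. Even without the content, ISP N then serves more EUs than usual. She therefore raises her fee, and this allows ISP NoN to raise her usual fee as well. The payoff of the CP is unchanged. By Theorem~\ref{th:lose}, payments to the CP are essential for such an outcome.

\section{Discussions on the Assumptions and Generalizations}\label{sec:gen}

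We require bounded supports because full market coverage is meaningful only if the fees stay below the valuation of EUs for Internet access. The restriction $p_N\ge c$ is taken from \cite{I}. A fee below $c$ is never a profitable deviation for ISP N, so our equilibria remain equilibria without it.

Theorem~\ref{th:gain} uses two features of the continuation of \cite{I}: the side-payment may be negative, and the CP cannot collect it for a premium quality that reaches no EU.

Between the ranges of Theorems~\ref{th:low} and \ref{th:high}, we prove existence and Theorem~\ref{th:lose}. We do not claim uniqueness there, and we describe the distributions only for the parameters used in Appendix~\ref{app:gain}.

\appendices

\section{Proof of Lemma~\ref{lem:cont} and Preliminaries}

\begin{proof}
Item 1 follows from the table. In particular, the free continuation pays $y[\theta+x-y]\ge\theta^2/4$ at $y=\theta/2$.

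Now let $v>0$, so that $v>y^+$. If $m\ge1$, the exclusive continuation pays $v$ and is selected. If $m\le u$, the free one has $s=0$ and pays zero. This proves item 2 and the first two cases of item 3. If $d<m\le\mu$, then $vn>y[m-u]$, which is the third case.

Let $u<1$ and $\mu<m<1$. The exclusive payoff minus the free payoff is $y\min\{m,u\}+am-e$, and $a\mu-e=\alpha(1-u)>0$. If $y\ge0$, the difference is positive and $m_0<\mu$. If $y<0$, then $m>u$ and the difference is $a(m-m_0)$. The bound on $m_0$ follows from $-y<\alpha$. In addition, $m_0>\mu$ means $-uy>\alpha(1-u)$, which forces $u>1/2$. This proves item 3.

For item 4, note that $am-e-\alpha n=e(m-\mu)$. Thus, the side-payment equals $\alpha n$ on $(d,\mu]$, is continuous at $\mu$, and is non-decreasing and at least $\alpha[n]$ beyond $\mu$. Also, $s\ge[n]$ for $m>d$, and $\pi_{NoN}\ge0$ for $m\le d$.
\end{proof}

For an equilibrium $(F,G)$, we denote the expected payoffs by $V_N$ and $V_{NoN}$, and the ends of the supports by $\ul x,\bar x$ and $\ul v,\bar v$ (similarly for $y$ and $w$). We call a fee \emph{optimal} if it lies in the support and is a best reply. Almost every fee is optimal, so there are optimal fees arbitrarily close to each end. Once a fee is fixed, probabilities refer to the fee of the other ISP. We write
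\[
\bar m=K+\bar x-\bar w,\qquad \ul m=K+\ul x-\ul w,\qquad \bar n=\bar m-d,\qquad \ul n=\ul m-d.
\]
These are the values at the pair of highest fees and at the pair of lowest fees, and are not bounds on $m$ or $n$.

We use three facts repeatedly. First, Lemma~\ref{lem:cont} gives $\ul v\ge V_{NoN}\ge\theta^2/4>0$. Second,
\begin{equation}\label{eq:zero}
V_N=0\quad\Longrightarrow\quad\bar w\le K-1,
\end{equation}
since otherwise a small $x>0$ gives $m<1$, and hence $s<1$, with positive probability. Third, suppose that an optimal fee $t$ earns $t\,\E[h\mathbf 1_{\mathcal E}]+C$, where $\Pr(\mathcal E)>0$. If $t-\delta$ earns at least $(t-\delta)\E[(h+\delta)\mathbf 1_{\mathcal E}]+C$ for all small $\delta>0$, then letting $\delta\downarrow0$ gives
\begin{equation}\label{eq:cut}
t\le\E[h\mid\mathcal E].
\end{equation}

\section{Proof of Theorem~\ref{th:exist}}

We use the following theorem of Simon and Zame \cite{SZ}. Let the strategy sets be compact metric spaces. Let $Q$ be a bounded upper hemicontinuous correspondence from strategy profiles to payoff vectors, with non-empty compact convex values. Then $Q$ has a Borel selection for which the game has a mixed Nash equilibrium.

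\begin{proof}
For $u\ge1$, a pure SPNE is exhibited in Appendix~\ref{app:low}. Let $u<1$. In Parts 1 to 3, we find an equilibrium when $(x,v)$ is restricted to
\[
R=[0,M]\times[\theta^2/4,\;L+d+M+1].
\]
In Part 4, we remove the restriction.

Let $\pi=(\pi_N,\pi_{NoN})$, and let $Q(x,v)$ be the convex hull of all limits of $\pi$ along sequences in $R$ that tend to $(x,v)$. This $Q$ meets the conditions above. Let $\psi$ be the resulting selection, and let $(F,G)$ be an equilibrium for $\psi$, with payoffs $V_N$ and $V_{NoN}$.

\textbf{Part 1:} We claim that at each point either $\psi\le\pi$ in both coordinates, or the point has one of two types:
\begin{itemize}
\item[(I)] $m\in\{d,\mu\}$, $\psi_N>\pi_N$, and $\psi_{NoN}<\pi_{NoN}$;
\item[(II)] $m=\mu$, $\psi_{NoN}>\pi_{NoN}$, and $\psi_N<\pi_N$ unless $x=0$.
\end{itemize}
Let $m\notin\{d,\mu\}$. Near the point, $\pi_{NoN}$ is the maximum of two continuous functions, so $\psi_{NoN}=\pi_{NoN}$. The function $\pi_N$ can jump only where ISP NoN is indifferent. There the free continuation is played, and it gives ISP N the larger share. Thus, $\psi_N\le\pi_N$.

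Let $m=d$. The only possible limits are $(x,0)$ and, if $wd\ge e$, $(x(1-d),wd-e)$. If $wd\le e$, then $\pi$ is the first vector, and $\psi\le\pi$. If $wd>e$, then $\pi$ is the second vector, and $\psi_N>\pi_N$ implies type (I).

Let $m=\mu$. Here $\pi=(xu,v(1-u))$, and the exclusive payoffs are $\pi+d(-x,y)$. If $y\ge0$, these are the only limits, so either $\psi\le\pi$ or the type is (II). If $y<0$, the exclusive and the free continuations both pay ISP NoN less than $\pi_{NoN}$. Thus, either $\psi\le\pi$ or the type is (I).

\textbf{Part 2:} We claim that for all fees allowed in $R$,
\begin{equation}\label{eq:nodev}
\int\pi_N(x,\cdot)\,\mathrm dG\le V_N,\qquad \int\pi_{NoN}(\cdot,v)\,\mathrm dF\le V_{NoN}.
\end{equation}
By Lemma~\ref{lem:cont}, $\psi=\pi$ outside $D=\{(x,v):m\in\{d,\mu,e/w,m_0\}\}$. For each $v$, at most four values of $x$ give a point of $D$. Hence the sections $D_x$ satisfy $\sum_xG(D_x)\le4$, and the first inequality holds for all but countably many $x$. The intervals in item 3 of the lemma are closed on the right, so $\pi_N$ is left-continuous in $x$. Bounded convergence extends the inequality to all $x>0$. At $x=0$, we have $\psi_N=\pi_N=0$.

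Similarly, $\psi_{NoN}=\pi_{NoN}$ off the lines $m=d$ and $m=\mu$, so the second inequality holds for all but countably many $v$. It extends to all $v$ because $\pi_{NoN}$ is right-continuous in $v$, and $\psi_{NoN}=\pi_{NoN}=0$ at the largest $v$.

\textbf{Part 3:} We show that types (I) and (II) have probability zero. They lie on two lines of slope one. By Fubini's theorem, all the mass of $F\otimes G$ on such a line is carried by pairs of atoms. Thus, it suffices to rule out pairs of atoms of either type. An atom is a best reply under $\psi$, so \eqref{eq:nodev} gives
\[
\int(\psi_N-\pi_N)(x,\cdot)\,\mathrm dG\ge0,\qquad\int(\psi_{NoN}-\pi_{NoN})(\cdot,v)\,\mathrm dF\ge0
\]
for all atoms $x$ of $F$ and $v$ of $G$.

Suppose that a pair of atoms $(x,v)$ has type (I). It contributes a negative amount to the second integral. Hence there is a pair of atoms $(x',v)$ of type (II). As $x'\ne x$, the first pair lies on $m=d$, and $x'=x+1-u$.

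Suppose that a pair of atoms $(x,v)$ has type (II). If $x=0$, then $V_N=0$. But a small positive margin has $m<1$ against the atom $v$, which contradicts \eqref{eq:nodev}. Thus, $x>0$, and the pair contributes a negative amount to the first integral. Hence there is a pair of atoms $(x,v')$ of type (I).

Alternating these two steps produces atoms $x+k(1-u)$ of $F$ for every $k\ge1$, which is impossible in $[0,M]$. Therefore $\psi\le\pi$ almost surely, and the expected payoffs under $\pi$ are at least $V_N$ and $V_{NoN}$. By \eqref{eq:nodev}, they equal these values, and $(F,G)$ is an equilibrium for $\pi$ on $R$.

\textbf{Part 4:} The margin $y=\theta/2$ is allowed in $R$, so $V_{NoN}\ge\theta^2/4$. A value of $v$ below the allowed range earns at most $\theta^2/4$, and one above it earns zero. Thus, ISP NoN has no profitable deviation at all.

For ISP N, we bound $\bar v$ independently of $M$. Fix $\nu<1$ larger than both $\mu$ and $(e+u\alpha)/a$, so that $m>\nu$ implies the exclusive continuation. Since $V_{NoN}>0$, we have $\bar m\ge0$, i.e. $\bar v\le L+d+\bar x$.

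\textbf{Case 4-i:} Let $\bar m>\nu$. If $V_N=0$, then \eqref{eq:zero} bounds $\bar v$. Otherwise, take an optimal $x$ so close to $\bar x$ that $m>\nu$ almost surely. It earns at most $x(1-\nu)p$, where $p=\Pr(m<1)>0$. If $x\ge1$, the margin $x-1$ earns at least $(x-1)p$. Hence $x\le1/\nu$, and $\bar v\le L+d+1/\nu$.

\textbf{Case 4-ii:} Let $\bar m\le\nu$, and put $\nu'=(1+\nu)/2$. An optimal $v$ close to $\bar v$ has $m\le\nu'$ almost surely. It earns at most $v\nu'p$, where $p=\Pr(m>0)>0$. If $y\ge1$, then $v-1$ earns at least $(v-1)p$. Hence $\bar v\le\max\{1+\alpha,1/(1-\nu')\}$.

Thus, $\bar v\le C$ for a constant $C>0$ that does not depend on $M$. Choose $M=C+1$. Every $x>M$ then gives $m>1$ almost surely and earns zero. The theorem follows.
\end{proof}

\section{Proof of Theorem~\ref{th:low}}\label{app:low}

\begin{proof}
Here $u\ge1$, and item 2 of Lemma~\ref{lem:cont} applies. The first case of the theorem is $K\ge2$, with $(x,w)=(0,K-1)$. The second is $K<2$, with $(x,w)=(x_b,n_b)$, where $n_b=(1+K)/3$ and $x_b=1-n_b$. In the second case, $K+x_b=2n_b$ and
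\begin{equation}\label{eq:e}
e<K-1=3n_b-2=n_b^3-x_b^2(n_b+2)<n_b(n_b^2-x_b^2).
\end{equation}
In Part 1, we verify these equilibria. In Parts 2 and 3, we rule out any other outcome.

\textbf{Part 1:} Let $K\ge2$. Against $x=0$, the payoff $(K-m)[m]-e$ is largest at $m=1$, where it is positive. Against $w=K-1$, ISP N earns zero at every fee.

Let $K<2$. Against $x_b$, the payoff $(2n_b-m)[m]-e$ is largest at $m=n_b$, where it is positive by \eqref{eq:e}. Against $w=n_b$, ISP N earns $x(2x_b-x)^+\le x_b^2$ if the continuation is exclusive. If it is free, then $m\le e/n_b<n_b^2$, and she earns $x=x_b-n_b+m<x_b^2$.

\textbf{Part 2:} Consider an SPNE with $V_N=0$. Every $w\le K-1$ with $v>0$ earns $w-e$, so \eqref{eq:zero} gives $w=K-1$ and $s=1$ almost surely. Raising $w$ by a small $\delta$ earns at least $(K-1+\delta)(1-\delta)-e$. This is profitable if $K<2$. Thus, $K\ge2$, and the outcome is as stated.

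\textbf{Part 3:} Consider an SPNE with $V_N>0$. We first treat the highest fees. Every optimal $w$ satisfies $w[K+\bar x-w]-e\ge V_{NoN}>0$. Hence, for all $x$ near $\bar x$, the continuation is almost surely exclusive, and ISP N earns $x\E(1-m)^+$. It follows that $\bar m<1$, and \eqref{eq:cut} with $\mathcal E=\{m<1\}$ gives $\bar x\le1-\bar m$. For optimal $w$ near $\bar w$, apply \eqref{eq:cut} with $t=w$, $h=m$, and $\mathcal E=\{wm>e\}$. This gives $\bar w\le\bar m$. The two inequalities yield $\bar x\le(2-K)/3$ and $\bar w\le(1+K)/3$. Thus, $K<2$, $\bar x\le x_b$, and $\bar w\le n_b$.

Now consider the lowest fees. Raising $w$ by $\delta$ changes $\pi_{NoN}$ by at least $\delta([m]-w-\delta)$ where $w[m]>e$, and does not lower it elsewhere. Hence $\ul w\ge[\ul m]$. As $\ul w<1$, this gives $\ul w\ge\ul m$, i.e.
\begin{equation}\label{eq:wlow}
2\ul w\ge K+\ul x.
\end{equation}
In particular, $\omega=n_b-w$ lies in $[0,x_b/2]$ almost surely.

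Suppose that $\ul x<x_b$. Then $\ul m<n_b$ by \eqref{eq:wlow}. Take an optimal $x<x_b$ for which $m<n_b$ almost surely, and raise it to $x_b$. The increase is $\delta=n_b+\omega-m$, and the new share of ISP N is at least $1-m-\delta$. Where the continuation was exclusive, she gains at least $\delta(n_b-m)>0$. Where it was free, $m\le e/w$, and she gains at least
\[
\delta n_b-x_bm=n_b(n_b+\omega)-m\ge\frac{n_b(n_b^2-\omega^2)-e}{n_b-\omega}>0,
\]
by \eqref{eq:e}. This contradicts optimality. Thus, $\ul x\ge x_b$, and $\ul w\ge n_b$ by \eqref{eq:wlow}.
\end{proof}

\section{Proof of Theorem~\ref{th:high}}

\begin{proof}
The hypothesis is $9u+2\alpha\le1$. Put $n_c=(1+L)/3$, $x_c=1-n_c$, and $g=x_c-u$. The fees \eqref{eq:c} are $(x,v)=(x_c,n_c)$. Note that $L+x_c=2n_c$ and $1-u=n_c+g$. Since $L=\theta+u-d+\alpha$ and $0<\theta<1$,
\begin{equation}\label{eq:facts}
d<u<\tfrac19,\qquad \max\{\tfrac13,\alpha\}<n_c<\tfrac56,\qquad g>\tfrac16(1+u+2d).
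\end{equation}
Hence $g+d>(1+9d)/6\ge\sqrt d$. As $n_c-g=1-u-2g$, we obtain
\begin{equation}\label{eq:key}
g^2-d(n_c-g)>(g+d)^2-d>0.
\end{equation}
Since $u<1/2$, the fourth case in item 3 of Lemma~\ref{lem:cont} does not occur. Thus, $s\ge[n]$ whenever $v>0$.

Part 1 verifies the equilibrium. Part 2 gives rough lower bounds on the fees in any SPNE. These lead to exact upper bounds in Part 3, and then to exact lower bounds in Part 4. Part 5 concerns the coefficients.

\textbf{Part 1:} At $(x_c,n_c)$ the continuation is shared, and the payoffs are $x_c^2$ and $n_c^2$. A deviation of ISP N earns at most $x(2x_c-x)^+\le x_c^2$. A deviation of ISP NoN has $v=2n_c-n$, and we may assume $v>0$. If $0<n\le1-u$, it earns $vn\le n_c^2$. Otherwise, it earns at most $(2n_c-n)(n+d)^+$. For $n\le0$, this is at most $2n_cd<n_c^2$. For $n>1-u$, it is at most $(n_c-g)(n_c+g+d)$, which is less than $n_c^2$ by \eqref{eq:key}.

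\textbf{Part 2:} Fix any SPNE. Put $A=L+\ul x$ and $j=\min\{d,e/(A+e)\}$.

\textbf{Case 2-i:} Let $\ul n>n_c$. We claim that
\begin{equation}\label{eq:case1}
\ul v\ge\tfrac35n_c\qquad\text{and}\qquad\bar x>x_c.
\end{equation}
Both claims are immediate if $\ul v\ge n_c$. Otherwise, take an optimal $v<n_c$ so close to $\ul v$ that $n>n_c$ almost surely. Raise it by $\delta=n_c-v$. Since $n_c>\alpha$, item 4 of Lemma~\ref{lem:cont} shows that the new payoff is at least $n_c[n-\delta]$. The gain is at least $\delta(n-n_c)>0$ where $n\le1-u$, and at least $\delta$ where $n-\delta\ge1$. In the remaining event, $n>1-u$, and the gain is at least
\[
n_c(n-\delta)-v(n+d)>\delta g-vd.
\]
Optimality therefore requires both $\Pr(n>1-u)>0$ and $\delta g<vd$. The latter gives $v>n_cg/(g+d)>\frac35n_c$, and the first claim follows. If $\bar x\le x_c$, then $n\le n_c+\delta$, so the former gives $\delta>g$. Then $\delta g>g^2>d(n_c-g)>vd$ by \eqref{eq:key}, a contradiction. This proves \eqref{eq:case1}. In particular, $A=\ul n+\ul v>\frac85n_c$.

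\textbf{Case 2-ii:} Let $\ul n\le n_c$, and put $\delta_0=jx_c/n_c$. Note that $\delta_0<x_c/3<g$. We claim that
\begin{equation}\label{eq:case2}
\ul x\ge x_c-\delta_0,\qquad\text{and}\qquad\ul x\ge x_c\ \text{ if }\ \bar v<A.
\end{equation}
Suppose that $0<\delta\le\delta_0$ and $\ul x+\delta<x_c$. Take an optimal $x$ so close to $\ul x$ that, almost surely, $x+\delta<\min\{x_c,1-n\}$ and $n+\delta<1-u$. Raise it by $\delta$.

Where the continuation was shared or exclusive, the share of ISP N was $1-n$ or at least $1-d$, respectively. In both cases it exceeded $x+\delta$, and it falls by at most $\delta$. Thus, she gains strictly. Where the continuation was free, $n\le0$, so $v\ge A$ and $m\le j$. Her gain there is at least
\[
(x+\delta)(1-j-\delta)-x>\delta n_c-jx_c.
\]
We obtain a contradiction for $\delta=\delta_0$. If $\bar v<A$, the free continuation does not occur, and we obtain a contradiction for every small $\delta$. This proves \eqref{eq:case2}. Since $\delta_0<2j$, we get $A>2(n_c-j)$ and $\ul v=A-\ul n>n_c-2d$.

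\textbf{Consequences:} In both cases, $A>n_c$ and $\ul v>n_c-\frac13$. Thus, at $x=0$ we have $m<1-2x_c+d+\frac13<1$ almost surely, so $V_N>0$. Next, we show that
\begin{equation}\label{eq:B}
(B+e)d-e<n_c(B-n_c)\qquad\text{for all }B\ge A.
\end{equation}
As $d<n_c$, it suffices to take $B=A$. The left side is non-positive if $j=d$, and equals $A(d-j)/(1-j)$ otherwise. So it is at most $\frac98A(d-j)$, and we need
\[
A\big(n_c-\tfrac98(d-j)\big)>n_c^2.
\]
By \eqref{eq:facts}, $n_c-\frac98d>\frac58n_c$, which settles Case 2-i. In Case 2-ii, the left side exceeds $2(n_c-j)(n_c-\frac98(d-j))\ge2n_c(n_c-\frac98d)>n_c^2$.

\textbf{Part 3:} We prove that $\bar x\le x_c$ and $\bar v\le n_c$.

\textbf{Case 3-i:} Let $\bar n\ge n_c$. For optimal $x$ near $\bar x$, $n$ is positive and bounded away from zero. Wherever the share of ISP N is positive, it is at most $1-n$, and a small cut $\delta$ raises it by at least $\delta$. Since $V_N>0$, \eqref{eq:cut} gives $\bar x\le1-\bar n\le x_c$. Then $\bar v=L+\bar x-\bar n\le n_c$.

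\textbf{Case 3-ii:} Let $\bar n<n_c$. It suffices to prove $\bar v\le n_c$, because $\bar x=\bar n+\bar v-L$. Suppose not, and take an optimal $v>n_c$ for which $n<n_c$ almost surely. Lower it to $v'=\max\{n_c,v-x_c\}$. Put $B=L+x=n+v\ge A$. Then $B-v'<1$, so the new payoff is at least $v'(B-v')^+$.

Where the continuation was free, the old payoff was zero. Where it was shared, the gain is at least $(v-v')(v'-n)>0$. Where it was exclusive, $-d<n\le0$, and there are two possibilities. If $v'=n_c$, the old payoff was $(B+e-n)(n+d)-e\le(B+e)d-e$, and the gain is positive by \eqref{eq:B}. If $v'=v-x_c$, the gain is at least
\[
v'(n+x_c)-v(n+d)\ge v'(x_c-d)-x_cd\ge n_cx_c-d>\tfrac5{36}-\tfrac19>0.
\]
Since $V_{NoN}>0$, the continuation was not almost surely free. Thus, the deviation is profitable, a contradiction.

\textbf{Part 4:} By Part 3 and \eqref{eq:case1}, Case 2-i is impossible. Since $\bar v\le n_c<A$, \eqref{eq:case2} gives $\ul x\ge x_c$. Then $\ul v=L+\ul x-\ul n\ge n_c$. Uniqueness follows.

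\textbf{Part 5:} The quantities $\theta$, $u$, $d/u$, and $\alpha$ can be chosen independently. If either coefficient is lowered, the weakened hypothesis admits a pair $(u,\alpha)$ arbitrarily close to $(1/9,0)$ with $9u>(1-\alpha)^2$. Fix such a pair, and let $\theta\uparrow1$ and $d\uparrow u$. Then $x_c\to(1-\alpha)/3$. Hence, eventually, the continuation at \eqref{eq:c} is shared and $d>x_c^2$. By moving to $m=1$, ISP NoN earns $2n_c+d-1=n_c^2+d-x_c^2>n_c^2$. Thus, \eqref{eq:c} is not an SPNE.
\end{proof}

\section{Proof of Theorem~\ref{th:lose}}

\begin{proof}
If $u\ge1$, Theorem~\ref{th:low} gives $V_N=0$ or $V_N=x_b^2<x_B^2$. Let $u<1$, and assume $V_N>0$. If $\bar y\le0$, then $s\ge[\theta+x]$, and $V_N\le(1-\theta)^2/4<x_B^2$. Thus, we may assume $\bar y>0$.

By hypothesis and Lemma~\ref{lem:cont}, almost every optimal $y$ has the property that, almost surely, $s=0$ on $\{m\le d\}$. We use only these $y$, which include all atoms of $G$. We have $d<\bar m<1$. Indeed, if $\bar m\le d$, the payoff of ISP NoN tends to zero as $y\to\bar y$. If $\bar m\ge1$, the payoff of ISP N tends to zero as $x\to\bar x$. Define
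\[
\sigma=\begin{cases}\bar m&\text{if $\bar m>\mu$, or if $\bar m=\mu$ and $\bar x$ is an atom of $F$},\\ \bar m-d&\text{otherwise}.\end{cases}
\]

\textbf{Part 1:} Consider optimal $y\to\bar y$. The event $\mathcal E=\{m>d\}$ has probability at least $V_{NoN}/\bar v$. On it, a small cut $\delta$ raises $s$ by at least $\delta$ and does not lower the side-payment. Off it, the payoff is zero and stays non-negative. Thus, \eqref{eq:cut} gives $y\le\E[s\mid\mathcal E]$.

On $\mathcal E$ we have $s\le\sigma+\bar y-y$, with one exception: the event $\{m>\mu\}$ when $\bar m=\mu$ and $\bar x$ is not an atom. The probability of that event tends to zero. Hence $\bar y\le\sigma$. Since $\sigma\ge\bar m-d>\theta+\bar x-\bar y$,
\begin{equation}\label{eq:sigma}
2\sigma>\theta+\bar x.
\end{equation}
Moreover, if $\bar m=\mu$ and $\bar x$ is an atom, then $\bar y$ is not an atom. Otherwise, a cut $\delta\downarrow0$ from $\bar y$ would gain $\bar yd$ in the limit against $\bar x$, and lose at most $\delta$ elsewhere.

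\textbf{Part 2:} Consider a sequence of optimal $x\to\bar x$, taking $x=\bar x$ if $\bar x$ is an atom. Eventually $m$ stays above $d$ and is bounded away from it. Wherever the continuation is shared or exclusive, $s\ge\sigma-(\bar x-x)$ almost surely. (For $\bar m=\mu$, this uses the last observation of Part 1.) Wherever it is free, Lemma~\ref{lem:cont} gives $y<0$, $m<1$, and $u>1/2$. In that event, $s>\theta+x$ and $x<\frac12-\theta$. Using \eqref{eq:sigma},
\begin{equation}\label{eq:VN}
V_N\le\bar x\big(1-\tfrac12(\theta+\bar x)\big).
\end{equation}
If the free continuation has positive probability for infinitely many terms of the sequence, then $\bar x\le\frac12-\theta<x_B$. Otherwise, a small cut $\delta$ raises the share of ISP N by at least $\delta$ wherever it is positive. Then \eqref{eq:cut} gives $\bar x\le1-\sigma$, and \eqref{eq:sigma} again yields $\bar x<x_B$.

The right side of \eqref{eq:VN} is strictly increasing on $[0,x_B]$ and equals $x_B^2$ at $x_B$. The theorem follows.
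\end{proof}

\section{Proof of Theorem~\ref{th:gain}}\label{app:gain}

\begin{proof}
Fix $L=1/5$ and $e=4/75$. We describe the fee of ISP NoN by $\tau=v-L$, so that $n=x-\tau$. We construct the strategies in Part 1, check deviations in Parts 2 and 3, and compare with the benchmark in Part 4.

\textbf{Part 1:} For $\delta$ near zero and $(x_0,\tau_0,d)$ near $(\frac35,\frac15,\frac14)$, put
\[
x_1=x_0+\delta,\qquad b(t)=(L+t+e)d-e,\qquad \rho(t)=\frac{1-x_0^2/t^2}{d}.
\]
At the base point, $b(x_0)=4/25$. Let $H$ solve the linear equation
\begin{equation}\label{eq:ode}
b(t)H'(t)-eH(t)=(t-\tau_0)^2,\qquad H(x_0)=0.
\end{equation}
We impose three conditions, which are smooth in $(x_0,\tau_0,d,\delta)$:
\begin{equation}\label{eq:three}
H'(x_1)=1,\qquad x_1-H(x_1)=L+2\tau_0,\qquad 2x_0=1+\tau_0+\int_{x_0}^{x_1}(t-\tau_0-d)\rho(t)\,\mathrm dt.
\end{equation}
At $\delta=0$ they read $(x_0-\tau_0)^2/b(x_0)=1$, $x_0=L+2\tau_0$, and $2x_0=1+\tau_0$, and the base point solves them. The last two form a non-singular linear system in $(x_0,\tau_0)$ that does not involve $d$. The first has a non-zero derivative in $d$. By the implicit function theorem, \eqref{eq:three} has a solution for small $\delta>0$, which tends to the base point as $\delta\downarrow0$.

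Let $F$ be supported on $[x_0,x_1]$, with distribution function $H'$ there. This is a distribution for small $\delta$, because $H'(x_0)>0$, $H'(x_1)=1$, and $bH''=2(t-\tau_0)-(d-e)H'>0$. We have $H(t)=\E(t-x)^+$ on $[x_0,x_1]$, so $\E x=L+2\tau_0$.

Let $G$ have density $\rho$ on $[x_0,x_1]$, and an atom of mass $1-\epsilon$ at $\tau_0$. Here $\epsilon=\delta^2/(x_1d)$, since
\begin{equation}\label{eq:rho}
\int_{x_0}^t\rho=\frac{(t-x_0)^2}{t\,d}.
\end{equation}

Take any $u\in(d,0.26]$, and put $a=eu/d$ and $\theta=L-(u-d)-(a-e)\in(0,1)$. These values arise from $t_N=\theta$, $t_{NoN}=1-\theta$, $\tilde q_f=d$, $\tilde q_p=u$, $\kappa_u=1$, and $\kappa_{ad}=e/d$. The estimates below hold for all small $\delta$, uniformly in $u$.

\textbf{Part 2:} We show that ISP NoN earns at most $V=(L+\tau_0)^2$, with equality on the support of $G$. Note that $V\to0.16$ as $\delta\downarrow0$.

If $x_1-\tau>1-u$, then $v<L+x_1-1+u<0.1$, and she earns less than $V$. For all other $\tau<x_0$, including $\tau_0$, the continuation is shared. She then earns $(L+\tau)(\E x-\tau)=V-(\tau-\tau_0)^2$.

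Let $\tau\in[x_0,x_1]$. Against $x>\tau$, the continuation is shared. Against $x\le\tau$, it is exclusive, because $wm-e$ is close to $4/25$, and it pays $vn+b(\tau)+en$. By \eqref{eq:ode}, her expected payoff is
\[
V-(\tau-\tau_0)^2+b(\tau)H'(\tau)-eH(\tau)=V.
\]
For $\tau\ge x_1$, her payoff against each $x$ is $(wm-e)^+$. This is non-increasing in $\tau$, since $w>m$.

\textbf{Part 3:} We show that ISP N earns at most $x_0^2$, with equality on $[x_0,x_1]$.

Let $|x-\frac35|\le\frac1{10}$. Against $\tau<x$ in the support of $G$, the continuation is shared. Against $\tau\ge x$, it is exclusive, because $m>0.14$ and $w>0.8$. Her expected share is thus $1-x+\E\tau-d\Pr(\tau\ge x)$. The last condition in \eqref{eq:three} says that $1+\E\tau-d\epsilon=2x_0$. Hence she earns
\[
x_0^2-(x-x_0)^2+x\,d\,\Pr(x_0\le\tau<x).
\]
By \eqref{eq:rho}, this is at most $x_0^2$, with equality on $[x_0,x_1]$.

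A margin $x\ge2$ earns zero. Any other margin with $|x-\frac35|>\frac1{10}$ earns at most
\[
x(1+\tau_0-x)^++2\epsilon\le\tfrac9{25}-\tfrac1{100}+o(1)<x_0^2.
\]
Thus, $(F,G)$ is an SPNE.

\textbf{Part 4:} Fix a small $\delta>0$. We have $L+2\tau_0=\E x>x_0$. The integral in \eqref{eq:three} is positive, since $t-\tau_0-d$ is close to $3/20$, so $2x_0>1+\tau_0$. Together these give $x_0>\frac35$ and $L+\tau_0>\frac25$.

The lowest margins of the ISPs are $x_0$ and $L+\tau_0-\alpha$, and their payoffs are $x_0^2$ and $(L+\tau_0)^2$. The numbers $x_0$ and $\tau_0$ do not depend on $u$. As $u\downarrow d$, we have $\alpha\to0$ and $\theta\to\frac15$, so $x_B\to\frac35$ and $y_B\to\frac25$. The theorem follows by taking $u$ close enough to $d$.
\end{proof}

\end{document}
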